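\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\scrJ}{\mathscr{J}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\scrQ}{\mathscr{Q}}
\newcommand{\scrT}{\mathscr{T}}
\newcommand{\scrV}{\mathscr{V}}
\newcommand{\scrW}{\mathscr{W}}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
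\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\Av}{Av}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title{The Trade-off between Rank and Antisymmetry\\ for Tensor Product Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to impose antisymmetry on a tensor product function (TPF) of $N$ particles is to penalize the expectations of all pair exchanges. Exact antisymmetry is known to require exponential rank, but this does not say how far the penalty can be lowered at a given rank. We determine this trade-off up to a logarithmic factor. To attain a fraction $\tau\ge1/N$ of the fermionic value of the penalty, the logarithm of the rank must be at least of order $\min\{\tau^2N^2,\sqrt\tau N\}$, and $\log N$ times this amount suffices. For tensor trains the corresponding order is $\tau N$, up to a factor $\log^2(e/\tau)$, once $\tau\ge CN^{-1/2}\log^3N$. The lower bounds do not depend on the basis size and allow arbitrary cancellation between terms. The result for TPFs follows from a comparison theorem for their whole permutation symmetry type: up to an error controlled by the logarithm of the rank, a TPF is never more antisymmetric than a single product of orthonormal orbitals.
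\end{abstract}

\section{Introduction}

A tensor product function (TPF) of rank at most $p$ is a sum of $p$ products of one-particle functions,
$$f(\boldsymbol r_1,\dots,\boldsymbol r_N)=\sum_{i=1}^p\psi_{i1}(\boldsymbol r_1)\cdots\psi_{iN}(\boldsymbol r_N).$$
Integrals of such functions reduce to low-dimensional ones. This is the basis of separated representations \cite{BM} and of tensor neural networks (TNNs) \cite{WXJ}, in which the factors are outputs of neural networks.

For the electronic Schr\"odinger equation, $f$ should change sign under each exchange $\scrT_{ij}$ of two particles. The TNN solver of \cite{Liao} keeps the product structure and adds to the energy a penalty proportional to the expectation of $\scrP:=\sum_{i<j}\scrT_{ij}$. We normalize this expectation as
\begin{equation}\label{eq:tau}
\tau(f):=-\binom N2^{-1}\frac{\inner{f,\scrP f}}{\norm f^2}\in[-1,1].
\end{equation}
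The mean of $\norm{f+\scrT_{ij}f}^2$ over all pairs is $2(1-\tau(f))\norm f^2$. Thus $\tau(f)=1$ exactly when $f$ is antisymmetric, whereas a single product of orthonormal orbitals has $\tau(f)=0$.

Wang, Hu and Liu \cite{WHL} observed numerically that the penalized method performs much worse than explicit antisymmetrization. They proved that $\tau(f)=1$ forces $p\ge\binom N{\lfloor N/2\rfloor}$, by a reduction to Derksen's bound for the determinant tensor \cite{Derksen}. Han, Ju and Kim \cite{HJK} have since raised the bound for that tensor to $N^{N-1}/(N-1)!$; for upper bounds see \cite{HGJ,JCK}. The paper \cite{WHL} ends by asking about the trade-off between cost and accuracy when antisymmetry is only approximate, and about the capabilities of tensor trains.

Bounds for exact representations do not answer these questions. Even a lower bound on the distance to the antisymmetric subspace is not enough, since a function orthogonal to that subspace can have $\tau(f)=1-2/(N-1)$. Nor can one argue term by term, since the terms of a TPF may be far larger than their sum. We are not aware of an earlier superpolynomial rank bound, uniform in the basis size, for a small fixed value of $\tau$.

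\vskip 0.2cm

\textbf{Contributions.} Let $p_{\mathrm{TPF}}(N,\tau)$ and $p_{\mathrm{TT}}(N,\tau)$ be the least TPF rank and the least tensor train rank of a nonzero function with $\tau(f)\ge\tau$. Theorems \ref{the:tradeoff} and \ref{the:tt} show that
\begin{align*}
c\min\{\tau^2N^2,\sqrt\tau N\}&\le\log p_{\mathrm{TPF}}(N,\tau)\le C\min\{\tau^2N^2,\sqrt\tau N\}\log N,\\
c\,\tau N/\log^2(e/\tau)&\le\log p_{\mathrm{TT}}(N,\tau)\le C\tau N,
\end{align*}
for $\tau\ge1/N$ and $\tau\ge CN^{-1/2}\log^3N$, respectively. Hence every fixed fraction of antisymmetry has exponential cost in both formats. A TNN of polynomial rank has $\tau(f)\le O(\sqrt{\log N}/N)$.

The bound for TPFs comes from a more general statement, Theorem \ref{the:main}. Every function defines a probability distribution on Young diagrams, its symmetry type. For a product of orthonormal orbitals this is the Plancherel measure. We prove that every TPF of rank $p$ satisfies
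$$\E_f\,e^{h/10}\le\sqrt p\,\big(\E_{\Pl}\,e^h\big)^{1/10}$$
for every statistic $h$ that increases by an amount in $[0,1]$ when one box is moved to a lower row. Besides the penalty, this controls the largest antisymmetric group of particles. It also gives a sharp threshold, at $2\sqrt N$ spin states, for the representation of fermions with spin.

The proofs build on several earlier ideas. The functional $\Phi$ below is the acceptance probability of the product test of Harrow and Montanaro \cite{HM}, which Soleimanifar and Wright \cite{SW} analyzed by induction on the particles. We use Kerov's transition measure \cite{Kerov} and its description by Jucys--Murphy elements \cite{Biane,OV}. Other monotonicity results for the dominance order appear in \cite{BG,OW}, and Reuvers \cite{Reuvers} determines the one-particle spectra allowed in each symmetry sector. For tensor trains we use the positivity of exchange operators on product states, as Christandl, Schuch and Winter \cite{CSW} do for exactly antisymmetric pairs.

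\vskip 0.2cm

\textbf{Organization.} Section \ref{sec:pre} contains definitions and the known facts that we use. Section \ref{sec:main} proves the comparison theorem and then the two trade-offs. Section \ref{sec:end} describes what remains open.

\vskip 0.2cm

\textbf{Notations.} Throughout, $N\ge2$ and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\calS_n$ for the symmetric group and $\C\calS_n$ for its group algebra, and we regard $\calS_{n-1}$ as the subgroup fixing $n$. The Schatten $q$-norm of a matrix is $\norm\cdot_q$.

\section{Preliminaries}\label{sec:pre}

\subsection{Tensor Product Functions and Tensor Trains}

Let $\calH$ be a $K$-dimensional subspace of $L^2(\Omega)$. A TPF with square-integrable factors lies in $\calH^{\otimes N}$ for some such $\calH$, namely the span of its factors. Our lower bounds hold for every $K$. In the definitions of $p_{\mathrm{TPF}}$ and $p_{\mathrm{TT}}$, any fixed $K\ge N$ may be used.

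For $f\in\calH^{\otimes n}$ and $A\subseteq\{1,\dots,n\}$, the unfolding $M_A(f)$ is the matrix of coefficients of $f$ in an orthonormal product basis, with rows indexed by the variables in $A$ and columns by the others.

\begin{Def}[Ranks]
The TPF rank of $f$ is the least number of products that sum to $f$. The tensor train (TT) rank of $f$ is the largest rank of the unfoldings $M_{\{1,\dots,k\}}(f)$ \cite{Oseledets}.
\end{Def}

If the TPF rank is at most $p$, then every unfolding has rank at most $p$. If the TT rank is at most $p$, then $M_A(f)$ has rank at most $p^2$ for every interval $A$.

\begin{Def}[Mean purity]
For $\Psi\in\calH^{\otimes n}$, not necessarily normalized, let
$$\Phi(\Psi):=2^{-n}\sum_{A\subseteq\{1,\dots,n\}}\norm{M_A(\Psi)}_4^4.$$
\end{Def}

\subsection{Symmetry Types}

Let $\Y_n$ be the set of Young diagrams $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ with $n$ boxes, and let $\ell(\lambda)$ be the number of rows. The box in row $i$ and column $j$ has content $\ct(\square):=j-i$. The addable and removable boxes of a diagram all have different contents. We identify each of them with its content, and write $\mu+x$ for $\mu$ with the box $x$ added. Among addable boxes, a larger content means a higher row and a column further to the right.

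We write $\lambda\trianglerighteq\tilde\lambda$ if $\sum_{i\le k}\lambda_i\ge\sum_{i\le k}\tilde\lambda_i$ for all $k$. This dominance order on $\Y_n$ is generated by the relations $\nu+x\trianglerighteq\nu+\tilde x$ with $x>\tilde x$. Two diagrams in $\Y_n$ are called adjacent if they contain a common diagram in $\Y_{n-1}$; equality is allowed.

Let $\chi_\lambda$ and $d_\lambda$ be the character and dimension of the irreducible representation of $\calS_n$ indexed by $\lambda$. The central elements
$$\Pi_\lambda:=\frac{d_\lambda}{n!}\sum_{\pi\in\calS_n}\chi_\lambda(\pi)\pi$$
act on $\calH^{\otimes n}$ as mutually orthogonal projections that sum to the identity.

\begin{Def}[Symmetry type]
The symmetry type of a nonzero $f\in\calH^{\otimes N}$ is the distribution $\Prob_f(\lambda):=\norm{\Pi_\lambda f}^2/\norm f^2$ on $\Y_N$. Expectations under it are denoted by $\E_f$.
\end{Def}

Antisymmetric functions are those concentrated on the diagram with one column. Let $\scrJ_n:=\sum_{i<n}\scrT_{in}$ be the $n$-th Jucys--Murphy element. These elements commute with each other.

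\begin{prop}[see \cite{OV}]\label{prop:JM}
Let $\mu\in\Y_{n-1}$ and $\lambda\in\Y_n$. In $\C\calS_n$, the product $\Pi_\mu\Pi_\lambda$ vanishes unless $\lambda=\mu+x$ for some $x$, and in that case $\scrJ_n\Pi_\mu\Pi_\lambda=x\,\Pi_\mu\Pi_\lambda$. Consequently,
\begin{equation}\label{eq:content}
\frac{\inner{f,\scrP f}}{\norm f^2}=\E_f\sum_{\square\in\lambda}\ct(\square).
\end{equation}
\end{prop}

\begin{Def}[Admissible statistic]
A function $h:\Y_n\to\R$ is admissible if
$$0\le h(\nu+\tilde x)-h(\nu+x)\le1$$
for all $\nu\in\Y_{n-1}$ and all addable boxes $x>\tilde x$ of $\nu$. Equivalently, $h$ is nonincreasing in the dominance order and differs by at most one on adjacent diagrams.
\end{Def}

\subsection{The Plancherel Measure}

The Plancherel measure $\Prob_\Pl(\lambda):=d_\lambda^2/n!$ is the symmetry type of a product of $n$ orthonormal orbitals. It is also the law after $n$ steps of the growth process that starts from the empty diagram and adds the box $x$ to $\mu\in\Y_m$ with probability
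$$q_\mu(x):=\frac{d_{\mu+x}}{(m+1)d_\mu}.$$

\begin{prop}\label{prop:Pl}
The following statements hold.
\begin{enumerate}
\item[(i)] For $\mu\in\Y_m$, we have $\sum_xq_\mu(x)x=0$ and $\sum_xq_\mu(x)x^2=m$.
\item[(ii)] If $x\ne y$ are addable boxes of $\nu$, then $|x-y|\ge2$ and
$$q_{\nu+x}(y)=q_\nu(y)\,\frac{(x-y)^2}{(x-y)^2-1}.$$
\item[(iii)] On $\Y_N$, we have $\log\E_\Pl e^{t\ell}\le2\sqrt N(e^t-1)$ for $t\ge0$.
\item[(iv)] As $N\to\infty$, $\lambda_1/\sqrt N\to2$ in probability. For each $\eps\in(0,2)$ there is $a>0$ such that, for large $N$, the expected number of boxes in columns of index greater than $(2-\eps)\sqrt N$ is at least $aN$.
\end{enumerate}
\end{prop}

For (i) see \cite{Kerov,Biane}. Part (ii) follows from the hook formula: only one hook, of length $|x-y|-1$, is lengthened by both boxes. For (iii), $\ell$ is distributed as the length of the longest decreasing subsequence of $N$ independent uniform variables, and $\E_\Pl\ell\le2\sqrt N$ \cite[Chapter 1]{Romik}. This length is a self-bounding function, so $\log\E_\Pl e^{t\ell}\le(e^t-1)\E_\Pl\ell$ \cite{BLM}. Part (iv) follows from the theorems of Logan--Shepp and Vershik--Kerov \cite[Chapter 1]{Romik}.

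\section{Main results}\label{sec:main}

\subsection{Symmetry Type of Low-Rank Tensor Product Functions}

We need three lemmas. The first replaces the rank by the mean purity, which obeys an exact recursion in the number of particles. For $\Psi\in\calH^{\otimes n}$ and $g\in\calH$, let $\Psi_g\in\calH^{\otimes(n-1)}$ be the inner product of $g$ with $\Psi$ in the last variable.

\begin{lem}\label{lem:purity}
Let $\Psi\in\calH^{\otimes n}$.
\begin{enumerate}
\item[(a)] If $\norm f=1$ and all unfoldings of $f$ have rank at most $p$, then $|\inner{f,\Psi}|^4\le p\,\Phi(\Psi)$.
\item[(b)] If $g$ is a standard complex Gaussian vector in $\calH$, then $\Phi(\Psi)=\frac12\E\,\Phi(\Psi_g)$.
\end{enumerate}
\end{lem}
\begin{proof}
By H\"older's inequality,
$$|\inner{f,\Psi}|\le\norm{M_A(f)}_{4/3}\norm{M_A(\Psi)}_4\le p^{1/4}\norm{M_A(\Psi)}_4.$$
Taking fourth powers and averaging over $A$ gives (a).

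Let $\mathscr F_i$ exchange the $i$-th variables of the two factors of $\Psi\otimes\Psi$. The expectation of $\prod_{i\in A}\mathscr F_i$ in $\Psi\otimes\Psi$ is $\norm{M_A(\Psi)}_4^4$. Hence $\Phi(\Psi)$ is the expectation of $\prod_{i\le n}\frac12(1+\mathscr F_i)$. Part (b) follows from the Gaussian moment formula $\E(gg^*\otimes gg^*)=1+\mathscr F_n$.
\end{proof}

The second lemma shows that the growth process preserves both properties in the definition of admissibility.

\begin{lem}\label{lem:coupling}
Let $\lambda=\nu+x$ and $\tilde\lambda=\nu+\tilde x$ with $x>\tilde x$. Let $\lambda^+$ and $\tilde\lambda^+$ be obtained from them by one step of the growth process.
\begin{enumerate}
\item[(a)] There is a coupling under which $\lambda^+\trianglerighteq\tilde\lambda^+$.
\item[(b)] There is a coupling under which $\lambda^+$ and $\tilde\lambda^+$ are adjacent.
\end{enumerate}
\end{lem}
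\begin{proof}
(a) Let $i<j$ be the rows of $x$ and $\tilde x$. Let $Y$ and $\tilde Y$ be the rows of the boxes added to $\lambda$ and $\tilde\lambda$. Above row $i$ and below row $j$, the diagrams $\nu,\lambda,\tilde\lambda$ have the same addable boxes. Such a box $y$ is closer in content to $x$ in the first case, and to $\tilde x$ in the second. By Proposition \ref{prop:Pl}(ii), we have $q_\lambda(y)\ge q_{\tilde\lambda}(y)$ above row $i$ and $q_\lambda(y)\le q_{\tilde\lambda}(y)$ below row $j$. Therefore
$$\Prob(Y\le k)\ge\Prob(\tilde Y\le k)\qquad\text{if }k<i\text{ or }k\ge j.$$
Generate $Y$ and $\tilde Y$ from one uniform variable through their quantile functions. For these $k$, the event $\tilde Y\le k$ then implies $Y\le k$. It follows that, for every $k$,
$$\sum_{m\le k}(\lambda_m^+-\tilde\lambda^+_m)=\mathbf 1[i\le k<j]+\mathbf 1[Y\le k]-\mathbf 1[\tilde Y\le k]\ge0.$$

(b) Proposition \ref{prop:Pl}(ii) gives $q_\lambda(y)\ge q_\nu(y)$ for every addable box $y\ne x$ of $\nu$. We can thus couple the steps from $\nu$ and $\lambda$ so that, whenever $\nu$ receives a box $y\ne x$, the diagram $\lambda$ receives the same box. Then $\nu^+\subset\lambda^+$, and this inclusion also holds when $\nu$ receives $x$. Couple $\tilde\lambda^+$ with the same $\nu^+$ in the same way.
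\end{proof}

The third lemma concerns a particle that is not entangled with the others. Its box lies stochastically at least as high as a box chosen by the growth process, whatever the state of the other particles.

\begin{lem}\label{lem:one}
Let $n\ge2$. For $\mu\in\Y_{n-1}$, let $w(\mu,x)$ be a real nonincreasing function of the addable box $x$, and put $\widehat w:=\sum_{\mu,x}w(\mu,x)\Pi_\mu\Pi_{\mu+x}$. Then, for all $\xi\in\calH^{\otimes(n-1)}$ and all unit vectors $\phi\in\calH$,
$$\inner{\xi\otimes\phi,\widehat w\,(\xi\otimes\phi)}\le\sum_\mu\norm{\Pi_\mu\xi}^2\sum_xq_\mu(x)w(\mu,x).$$
\end{lem}
\begin{proof}
Write $m:=n-1$. Since $\widehat w$ commutes with each $\Pi_\mu$, we may assume $\xi=\Pi_\mu\xi$. Choose a real polynomial $u$ that equals $w(\mu,\cdot)$ on the addable boxes of $\mu$ and is nonincreasing on the finite set of all addable and removable boxes. By Proposition \ref{prop:JM}, $\widehat w$ acts on $\xi\otimes\phi$ as $u(\scrJ_n)$.

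Let $\res:\C\calS_n\to\C\calS_m$ delete all permutations that move $n$. This map commutes with left and right multiplication by $\C\calS_m$. The branching rule gives $\Pi_\mu\res(\Pi_{\mu+x})=q_\mu(x)\Pi_\mu$. Hence, for every polynomial $v$,
\begin{equation}\label{eq:res}
\Pi_\mu\res\big(v(\scrJ_n)\big)=\sum_xq_\mu(x)v(x)\,\Pi_\mu.
\end{equation}
Splitting $\calS_n$ into cosets of $\calS_m$ gives
$$u(\scrJ_n)=\res\big(u(\scrJ_n)\big)+\sum_{i=1}^mb_i\scrT_{in},\qquad b_i:=\res\big(u(\scrJ_n)\scrT_{in}\big).$$
Let $\scrQ_i$ be the projection onto $\phi$ in the $i$-th variable. Taking the expectation of $\scrT_{in}$ in $\phi$ with respect to the last variable leaves $\scrQ_i$. Therefore
\begin{equation}\label{eq:split}
\inner{\xi\otimes\phi,\widehat w\,(\xi\otimes\phi)}=\norm\xi^2\sum_xq_\mu(x)u(x)+\Big\langle\xi,\Pi_\mu\sum_{i=1}^mb_i\scrQ_i\,\xi\Big\rangle.
\end{equation}
It remains to show that the last term is nonpositive.

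The relation $\scrJ_n\scrT_{mn}=\scrT_{mn}\scrJ_m+1$ yields, by induction on the degree,
$$u(\scrJ_n)\scrT_{mn}=\scrT_{mn}u(\scrJ_m)+u[\scrJ_n,\scrJ_m],$$
where $u[x,y]$ is the polynomial $(u(x)-u(y))/(x-y)$. The map $\res$ annihilates the first term on the right. Applying Eq.~\eqref{eq:res} to the second, we get
$$\Pi_\mu b_m=\sum_xq_\mu(x)\,u[x,\scrJ_m]\,\Pi_\mu.$$
On the range of $\Pi_\mu$, the eigenvalues of the self-adjoint element $\scrJ_m$ are removable boxes $y$ of $\mu$. For these, $u[x,y]\le0$. Thus $\Pi_\mu b_m=-z^2$ for a self-adjoint $z\in\C\calS_m$.

For an operator $X$, let $\Av(X)$ be the mean of $\pi X\pi^{-1}$ over $\pi\in\calS_m$. We have $\Av(\pi X)=\Av(X\pi)$ for $\pi\in\calS_m$, and hence $\Av(zX)=\Av(Xz)$. Since $\scrJ_n$ commutes with $\calS_m$, we also have $\pi b_m\scrQ_m\pi^{-1}=b_{\pi(m)}\scrQ_{\pi(m)}$. We conclude that
$$\Pi_\mu\sum_{i=1}^mb_i\scrQ_i=-m\Av(z^2\scrQ_m)=-m\Av(z\scrQ_mz)\le0.$$
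Together with Eq.~\eqref{eq:split}, this proves the lemma.
\end{proof}

We can now prove the comparison theorem. An entangled particle may violate the bound of Lemma \ref{lem:one}, but it then lowers the mean purity. The proof shows that the second effect pays for the first.

\begin{The}\label{the:main}
Let $f\in\calH^{\otimes N}$ be nonzero, and suppose that all its unfoldings have rank at most $p$. This holds in particular if $f$ has TPF rank at most $p$. Then every admissible $h:\Y_N\to\R$ satisfies
\begin{equation}\label{eq:main}
\E_f\,e^{h/10}\le\sqrt p\,\big(\E_\Pl\,e^h\big)^{1/10}.
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\E_f\,h\le5\log p+\log\E_\Pl\,e^h.
\end{equation}
\end{The}
\begin{proof}
Put $\theta:=1/10$, and identify a function $F$ on $\Y_n$ with the operator $\sum_\lambda F(\lambda)\Pi_\lambda$. We claim that if $\log F$ is admissible on $\Y_n$, then every $\Psi\in\calH^{\otimes n}$ satisfies
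\begin{equation}\label{eq:claim}
\Phi(\Psi)^{1/2}\le(\E_\Pl F)^\theta\inner{\Psi,F^{-\theta}\Psi}.
\end{equation}
To deduce the theorem, normalize $f$ and take $F=e^h$ and $\Psi=F^\theta f$. Both $\inner{f,\Psi}$ and $\inner{\Psi,F^{-\theta}\Psi}$ equal $\E_fF^\theta$. Lemma \ref{lem:purity}(a) and Eq.~\eqref{eq:claim} give
$$(\E_fF^\theta)^2\le\sqrt p\,(\E_\Pl F)^\theta\,\E_fF^\theta,$$
which is Eq.~\eqref{eq:main}. Jensen's inequality then gives Eq.~\eqref{eq:mean}.

We prove Eq.~\eqref{eq:claim} by induction on $n$. For $n=1$, both sides equal $\norm\Psi^2$. Let $n\ge2$ and $\Psi\ne0$.

\vskip 0.2cm
\noindent\textbf{Step 1: removing the last particle.} For $\mu\in\Y_{n-1}$, define
$$G(\mu):=\sum_xq_\mu(x)F(\mu+x),\qquad R(\mu,x):=\frac{F(\mu+x)}{G(\mu)}.$$
Then $\E_\Pl G=\E_\Pl F$, and $\log G$ is admissible by Lemma \ref{lem:coupling}. Set $\Xi:=(G^{-\theta/2}\otimes1)\Psi$. By homogeneity we may assume $\norm\Xi=1$.

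Let $\sigma$ be the reduced density matrix of $\Xi$ in the last variable. Let $a$ be its largest eigenvalue, with unit eigenvector $\phi$. We have $\inner{\Psi_g,G^{-\theta}\Psi_g}=\inner{g,\sigma g}$. Lemma \ref{lem:purity}(b) and the induction hypothesis give
\begin{equation}\label{eq:step1}
\frac{\Phi(\Psi)}{(\E_\Pl F)^{2\theta}}\le\frac12\E\inner{g,\sigma g}^2=\frac{1+\tr\sigma^2}2\le\frac{1+a}2\le\Big(\frac{3+a}4\Big)^2.
\end{equation}
On the other hand, $\inner{\Psi,F^{-\theta}\Psi}=\inner{\Xi,\scrW\Xi}$, where $\scrW:=\widehat R^{-\theta}$ in the notation of Lemma \ref{lem:one}. Let $\scrQ$ project onto $\phi$ in the last variable, so that $\inner{\Xi,\scrQ\Xi}=a$. By Eq.~\eqref{eq:step1}, it suffices to prove the operator inequality
\begin{equation}\label{eq:op}
\scrV:=4\scrW-3\ge\scrQ.
\end{equation}

\vskip 0.2cm
\noindent\textbf{Step 2: a scalar inequality.} For $0<t\le e$, we have
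\begin{equation}\label{eq:scalar}
4t^{-\theta}-3\ge1-\tfrac25\log t\ge\big(\tfrac35+\tfrac25t\big)^{-1}.
\end{equation}
The first inequality follows from $t^{-\theta}\ge1-\theta\log t$. For $t=e^y$ with $y\ne0$, the second is equivalent to
$$\frac25\le\frac{e^y-1-y}{y(e^y-1)}=\frac{\int_0^1(1-v)e^{yv}\,dv}{\int_0^1e^{yv}\,dv}.$$
The last quotient decreases in $y$, since its derivative is minus a variance. At $y=1$ it equals $(e-2)/(e-1)>2/5$. This proves Eq.~\eqref{eq:scalar}.

\vskip 0.2cm
\noindent\textbf{Step 3: the operator inequality.} Admissibility implies that $0<R\le e$ and that $R(\mu,x)$ is nonincreasing in $x$. Moreover, $\sum_xq_\mu(x)R(\mu,x)=1$. Lemma \ref{lem:one} therefore gives $\scrQ\widehat R\scrQ\le\scrQ$. By Eq.~\eqref{eq:scalar}, $\scrV$ is positive definite and $\scrV^{-1}\le\frac35+\frac25\widehat R$. Hence $\scrQ\scrV^{-1}\scrQ\le\scrQ$, so $\scrV^{-1/2}\scrQ$ is a contraction. Its adjoint is then also a contraction, which means $\scrV^{-1/2}\scrQ\scrV^{-1/2}\le1$. This is Eq.~\eqref{eq:op}.
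\end{proof}

\begin{remark}
For $p=1$ there is no loss at all. Lemmas \ref{lem:coupling}(a) and \ref{lem:one} give, by induction, $\E_fF\le\E_\Pl F$ for every product $f$ and every $F$ that is nonincreasing in the dominance order. When $F$ is the indicator of the one-column diagram, this is Hadamard's inequality for the Gram matrix of the factors.
\end{remark}

The number $\ell(\lambda)$ is the largest number of variables in which a function of type $\lambda$ can be antisymmetric. For one product of orthonormal orbitals it is asymptotic to $2\sqrt N$. Adding terms can increase it only slowly.

\begin{cor}\label{cor:rows}
Let $f\ne0$ have TPF rank at most $p$. Then, for every $L$,
\begin{equation}\label{eq:tail}
\Prob_f(\ell\ge L)\le\sqrt p\;e^{(4\sqrt N-L)/10}.
\end{equation}
Moreover, $\E_f\,\ell\le2\sqrt N+7N^{1/4}\sqrt{\log p}+5\log p$.
\end{cor}
\begin{proof}
The statistic $t\ell$ is admissible for $0<t\le1$. For $t=1$, Eq.~\eqref{eq:main}, Proposition \ref{prop:Pl}(iii) and Markov's inequality give Eq.~\eqref{eq:tail}. Since $e^t-1\le t+t^2$, Eq.~\eqref{eq:mean} gives
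$$\E_f\,\ell\le5t^{-1}\log p+2\sqrt N(1+t).$$
Choose $t^2=\min\{1,5\log p/(2\sqrt N)\}$, or let $t\to0$ if $p=1$.
\end{proof}

For fermions with $r$ spin states, the spatial components of the wave functions span the sectors with $\lambda_1\le r$. The case $r=1$ is that of \cite{WHL}, and electrons have $r=2$. The exponential cost persists up to a sharp threshold in $r$.

\begin{cor}\label{cor:spin}
Fix $\eps\in(0,2)$. There is $c_\eps>0$ such that, for large $N$ and $r\le(2-\eps)\sqrt N$, every nonzero TPF of rank at most $p$ satisfies
$$\Prob_f(\lambda_1\le r)\le\sqrt p\,e^{-c_\eps N}.$$
For $r\ge(2+\eps)\sqrt N$, a single product of orthonormal orbitals has $\Prob_f(\lambda_1\le r)\to1$.
\end{cor}
\begin{proof}
Let $b(\lambda)$ count the boxes in columns of index greater than $r$. Then $-tb$ is admissible for $0<t\le1$. By Proposition \ref{prop:Pl}(iv), $\E_\Pl b\ge aN$ for some $a\in(0,1/4]$ depending only on $\eps$.

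Iterating Lemma \ref{lem:coupling}(b) shows that the conditional expectation of $b$, given the diagram at time $n$ of the growth process, differs by at most one on adjacent diagrams. Thus, given the past, each increment of this martingale lies in an interval of length one. Hoeffding's lemma yields $\log\E_\Pl e^{-tb}\le-taN+t^2N/8$. Since $b=0$ when $\lambda_1\le r$, Eq.~\eqref{eq:main} with $t=4a$ proves the first assertion with $c_\eps=a^2/5$. The second follows from Proposition \ref{prop:Pl}(iv).
\end{proof}

\subsection{Representation Complexity of Partially Antisymmetric Tensor Product Functions and Tensor Neural Networks}

The content sum in Eq.~\eqref{eq:content} can change by as much as $N$ when one box moves. We therefore truncate the contents before applying Theorem \ref{the:main}.

\begin{The}\label{the:penalty}
Every TPF $f$ of rank at most $p$ satisfies
$$\inner{f,\scrP f}\ge-210\big(N\sqrt{\log p}+\log^2p\big)\norm f^2.$$
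\end{The}
\begin{proof}
For a single product, each $\inner{f,\scrT_{ij}f}$ is nonnegative. Assume $p\ge2$ and $\norm f=1$. Put $s:=\log p$ and $L:=20(N/\sqrt s+s)$. Let $[x]_L$ be the point of $[-L,L]$ nearest to $x$. The statistic
$$h(\lambda):=-\frac1{2L}\sum_{\square\in\lambda}[\ct(\square)]_L$$
is admissible.

A step of the growth process from $\mu\in\Y_m$ changes $h$ by $y=-[x]_L/(2L)$, and $|y|\le1/2$. We have $e^y\le1+y+y^2$ and $|x-[x]_L|\le x^2/(4L)$. Proposition \ref{prop:Pl}(i) therefore gives
$$\sum_xq_\mu(x)e^y\le1+\frac m{8L^2}+\frac m{4L^2}\le\exp\Big(\frac m{2L^2}\Big).$$
Multiplying over $m<N$ and using Eq.~\eqref{eq:mean}, we obtain $\E_fh\le5s+N^2/(4L^2)$.

The quantity $-\sum_\square\ct(\square)-2Lh(\lambda)$ is always at most $\binom N2$, and it is nonpositive unless $\ell(\lambda)>L$. Since $N/\sqrt s+s\ge\sqrt N$, we have $L\ge10s+10\sqrt N$. Eq.~\eqref{eq:tail} then gives
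$$\binom N2\Prob_f(\ell>L)\le\tfrac12N^2e^{-3\sqrt N/5}\le19.$$
By Eq.~\eqref{eq:content},
$$-\inner{f,\scrP f}\le10Ls+\frac{N^2}{2L}+19\le200\big(N\sqrt s+s^2\big)+\frac{N\sqrt s}{40}+19.$$
The theorem follows because $N\sqrt s+s^2>2$.
\end{proof}

Each of the two terms is matched, up to logarithmic factors, by an explicit construction.

\begin{The}\label{the:tradeoff}
For $1/N\le\tau\le1$, let $I:=\min\{\tau^2N^2,\sqrt\tau N\}$. Then
$$cI\le\log p_{\mathrm{TPF}}(N,\tau)\le CI\log N.$$
\end{The}
\begin{proof}
If $f$ has rank $p$ and $\tau(f)\ge\tau$, Theorem \ref{the:penalty} shows that one of $N\sqrt{\log p}$ and $\log^2p$ is at least $c\tau N^2$. This gives the lower bound. For the upper bound, fix orthonormal $\phi_1,\dots,\phi_N\in\calH$.

\vskip 0.2cm
\noindent\textbf{Construction I.} Let $k:=\min\{N,\lceil\sqrt\tau N\rceil+1\}$. Take the Slater determinant of $\phi_1,\dots,\phi_k$ in the first $k$ variables and multiply it by $\phi_{k+1}\otimes\cdots\otimes\phi_N$. Exchanges within the determinant have expectation $-1$, and all others have expectation $0$. Thus $\tau(f)=\binom k2/\binom N2\ge\tau$. The logarithm of the rank is at most $\log k!\le3\sqrt\tau N\log N$.

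\vskip 0.2cm
\noindent\textbf{Construction II.} Let $k:=\lceil2\tau^2N^2\rceil\le3\tau^2N^2$. If $k>N/4$, the full Slater determinant suffices, since $\log N!\le12\tau^2N^2\log N$. Assume $k\le N/4$.

Let $\mathcal M_j\subset\calS_N$ consist of the products of $j$ disjoint transpositions. Put
$$m_j:=|\mathcal M_j|,\qquad v_j:=m_j^{-1/2}\sum_{\pi\in\mathcal M_j}\pi(\phi_1\otimes\cdots\otimes\phi_N).$$
The vectors $v_j$ are orthonormal, and $\inner{v_j,\scrP v_j}=0$ by parity. A transposition carries an element of $\mathcal M_k$ into $\mathcal M_{k-1}$ exactly when it is one of its $k$ factors. Since $km_k=\binom{N-2k+2}2m_{k-1}$, the unit vector $f:=(v_{k-1}-v_k)/\sqrt2$ satisfies
$$-\inner{f,\scrP f}=\frac{km_k}{\sqrt{m_km_{k-1}}}=\sqrt{k\binom{N-2k+2}2}\ge N\sqrt{k/8}\ge\frac{\tau N^2}2.$$
Hence $\tau(f)\ge\tau$. The rank is at most $m_{k-1}+m_k\le N^{2k}$, whose logarithm is at most $6\tau^2N^2\log N$. Taking the better construction proves the theorem.
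\end{proof}

\begin{remark}
The two regimes meet at $\tau=N^{-2/3}$. Below this value, it is nearly optimal to spread a few coherent exchanges over all pairs. Above it, it is nearly optimal to antisymmetrize $\sqrt\tau N$ particles and leave the others in a product. All unfoldings in Construction I have rank at most $2^k$. The term $\log^2p$ in Theorem \ref{the:penalty} therefore cannot be improved by an argument that uses only a common bound on the unfolding ranks.
\end{remark}

A TNN with $p$ terms is a TPF of rank at most $p$ for every value of its parameters. Theorem \ref{the:penalty} thus applies to the loss function used in \cite{WHL}, which follows \cite{Liao}.

\begin{cor}\label{cor:tnn}
Let $f$ be a nonzero TNN with $p$ terms and square-integrable factors. For any depths, widths, activation functions and parameters,
$$\tau(f)\le C\Big(\frac{\sqrt{\log p}}N+\frac{\log^2p}{N^2}\Big).$$
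In particular, if $\log p=o(N)$, the penalty $\beta\inner{f,\scrP f}/\norm f^2$ exceeds its fermionic value by at least $(1-o(1))\beta\binom N2$, uniformly in $\beta>0$.
\end{cor}

\begin{remark}
If the penalty involves only $N'$ of the particles, such as those of one spin, the same bounds hold with $N'$ in place of $N$. Fix the other variables, apply Theorem \ref{the:penalty}, and integrate.
\end{remark}

\subsection{Representation Complexity of Partially Antisymmetric Tensor Trains}

Most unfoldings of a tensor train can have large rank, so Theorem \ref{the:main} does not apply. We instead bound how fast the number of rows can grow when two blocks of variables are joined.

We use two standard dualities \cite{Howe}. Let $V_\lambda$ be the irreducible representation of $U(\calH)$ with highest weight $\lambda$. By Schur--Weyl duality, $\Pi_\lambda$ projects onto the $V_\lambda$-isotypic part of $\calH^{\otimes n}$. By skew Howe duality,
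\begin{equation}\label{eq:howe}
\textstyle\bigwedge(\calH\otimes\C^r)=\bigoplus_{\kappa_1\le r}V_\kappa\otimes W_{\kappa'},
\end{equation}
where $\kappa'$ is the transposed diagram and $W_{\kappa'}$ is the irreducible representation of $U(r)$ with that highest weight. For a unit vector $y\in\C^r$, let $n_y$ count the fermions in $\calH\otimes y$. Its largest eigenvalue on the summand $\kappa$ is $\kappa'_1=\ell(\kappa)$.

\begin{lem}\label{lem:join}
Let $\psi\in\calH^{\otimes a}$ and $\tilde\psi\in\calH^{\otimes b}$ be unit vectors whose symmetry types are supported on diagrams with at most $L$ rows. Put $n:=a+b$ and $r:=\lceil\sqrt n\rceil$. Then, for every real $k\ge L$,
$$\Prob_{\psi\otimes\tilde\psi}\big(\ell\ge k+2\sqrt n\big)\le(n+1)^{2r}\exp\Big(-\tfrac14\big(\sqrt k-\sqrt L\big)^2\Big).$$
\end{lem}
\begin{proof}
\textbf{Step 1: removing the short columns.} The event is an isotypic projection for $U(\calH)$, so it acts trivially on the multiplicity spaces of the two blocks. Its probability is therefore a convex combination of the corresponding probabilities for unit product vectors in spaces $V_\mu\otimes V_\nu$ with $\ell(\mu),\ell(\nu)\le L$. Fix one such vector.

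Split $\mu$ into the diagram $\hat\mu$ of its first $r$ columns and the diagram $\bar\mu$ of the remaining columns. Then $\ell(\bar\mu)\le\sqrt n$, and $V_\mu$ embeds isometrically and equivariantly in $V_{\hat\mu}\otimes V_{\bar\mu}$. Do the same for $\nu$. By the Littlewood--Richardson rule, tensoring with $V_{\bar\mu}\otimes V_{\bar\nu}$ adds at most $2\sqrt n$ rows. After tracing out these two factors, it suffices to bound $\Prob_\omega(\ell\ge k)$ for a product density matrix $\omega$ on $V_{\hat\mu}\otimes V_{\hat\nu}$.

By Eq.~\eqref{eq:howe}, each factor embeds in a fixed-degree subspace of $\bigwedge(\calH\otimes\C^r)$. We can thus regard $\omega$ as a state on $\bigwedge(\calH\otimes\C^{2r})$.

\vskip 0.2cm
\noindent\textbf{Step 2: reduction to one number operator.} Apply Eq.~\eqref{eq:howe} with $2r$ in place of $r$. For a unit vector $x\in\C^{2r}$, the top eigenspace of $n_x$ in $W_{\kappa'}$ is the irreducible representation of $U(2r-1)$ with highest weight $(\kappa'_2,\dots,\kappa'_{2r})$. By Weyl's dimension formula, its relative dimension is
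$$\prod_{j=2}^{2r}\frac{j-1}{\kappa'_1-\kappa'_j+j-1}\ge(n+1)^{-2r}.$$
By Schur's lemma, the average over $x$ of the projection onto this eigenspace is that number times the identity. Consequently,
\begin{equation}\label{eq:number}
\Prob_\omega(\ell\ge k)\le(n+1)^{2r}\max_x\Prob_\omega(n_x\ge k).
\end{equation}

\vskip 0.2cm
\noindent\textbf{Step 3: an exponential moment.} Write $x=(x_1y,x_2\tilde y)$ with unit vectors $y,\tilde y\in\C^r$ and $x_1,x_2\ge0$. Each factor of $\omega$ has a fixed particle number, so its restriction to a subspace of modes commutes with the number operator of that subspace. Hence the restriction of $\omega$ to the modes $\calH\otimes y$ and $\calH\otimes\tilde y$ is a mixture of products $\alpha\otimes\beta$ of unit vectors $\alpha\in\bigwedge^i\calH$ and $\beta\in\bigwedge^j\calH$, with $i,j\le L$. Fix one such product, viewed as a vector in $\bigwedge^{i+j}(\calH\otimes\C^2)$.

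For a $2\times2$ matrix $g$, let $\Gamma(g):=\bigwedge^{i+j}(1\otimes g)$. Expand the antisymmetrizer and group the permutations by the number $m$ of pairs exchanged between $\alpha$ and $\beta$. This gives
\begin{equation}\label{eq:gamma}
\inner{\Gamma(g)}=\sum_mc_m\,g_{11}^{i-m}g_{22}^{j-m}(-g_{12}g_{21})^m,\qquad c_m:=\binom im\binom jm\tr\big(\rho_m^\alpha\rho_m^\beta\big)\ge0,
\end{equation}
where $\rho_m^\alpha$ and $\rho_m^\beta$ are the $m$-particle reduced density matrices of trace one.

For real $z$, the matrix $\left(\begin{smallmatrix}1&z\\-z&1\end{smallmatrix}\right)$ is $\sqrt{1+z^2}$ times a unitary. Eq.~\eqref{eq:gamma} therefore implies
$$\sum_mc_mz^{2m}\le(1+z^2)^{(i+j)/2}\le e^{z^2L}.$$
Now let $t\ge0$ and take $g=1+t(x_1,x_2)^\top(x_1,x_2)$, so that $\Gamma(g)=(1+t)^{n_x}$. Here $g_{11},g_{22}\ge1$, $g_{11}g_{22}\le e^t$ and $0\le g_{12}=g_{21}\le t/2$. Taking absolute values in Eq.~\eqref{eq:gamma} gives $\inner{(1+t)^{n_x}}\le e^{tL+t^2L/4}$. The same bound holds for the mixture.

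By Markov's inequality, $\log(1+t)\ge t-t^2/2$ and $k\ge L$,
$$\Prob_\omega(n_x\ge k)\le\exp\big(-t(k-L)+t^2k\big).$$
For $t=(k-L)/(2k)$, the exponent is $-(k-L)^2/(4k)\le-(\sqrt k-\sqrt L)^2/4$. Eq.~\eqref{eq:number} completes the proof.
\end{proof}

\begin{The}\label{the:tt}
There is an absolute constant $C_0$ such that, for $C_0N^{-1/2}\log^3N\le\tau\le1$,
$$\frac{c\,\tau N}{\log^2(e/\tau)}\le\log p_{\mathrm{TT}}(N,\tau)\le C\tau N.$$
\end{The}
\begin{proof}
For the upper bound, let $k:=\min\{N,\lceil2\tau N\rceil+1\}$. Place Slater determinants on $\lfloor N/k\rfloor$ blocks of $k$ consecutive variables, using disjoint sets of orthonormal orbitals. Give each remaining variable an unused orbital. The TT rank is at most $2^k$. If $k=N$, then $\tau(f)=1$. Otherwise the normalized function satisfies
$$-\inner{f,\scrP f}=\Big\lfloor\frac Nk\Big\rfloor\binom k2\ge\frac{N(k-1)}4\ge\frac{\tau N^2}2.$$

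For the lower bound, let $f$ be a unit vector of TT rank $p$ with $\tau(f)\ge\tau$. Put $D:=\log p+\sqrt N\log(eN)>2$. It suffices to prove
\begin{equation}\label{eq:D}
D\ge c\,\tau N/\log^2(e/\tau),
\end{equation}
because for large $C_0$ the term $\sqrt N\log(eN)$ is at most half of the right-hand side. We may assume $D\le N$.

Bisect $\{1,\dots,N\}$ as evenly as possible $m:=\lceil\log_2(N/D)\rceil$ times. This produces a binary tree of intervals whose leaves have at most $\lceil D\rceil$ elements. For an interval $A$ of the tree, let $\ell_A$ be the operator giving the number of rows for the variables in $A$. Since the intervals are nested or disjoint, these operators commute and have a joint distribution in $f$. Put $L_j:=C_1^2(j+1)^2D$, where $C_1$ is a large absolute constant. At the leaves, $\ell_A\le L_0$.

Let $A$ and $B$ be siblings at height $j$. Let $\mathscr E$ be the projection, acting on the variables in $A\cup B$, onto the event
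$$\ell_A\le L_j,\qquad\ell_B\le L_j,\qquad\ell_{A\cup B}>L_{j+1}.$$
The unfoldings $M_A(f)$ and $M_B(f)$ have rank at most $p^2$. Hence
$$f=\sum_{u,v}\psi_u\otimes\tilde\psi_v\otimes\zeta_{uv},\qquad\sum_{u,v}\norm{\zeta_{uv}}^2=1,$$
where $(\psi_u)$ and $(\tilde\psi_v)$ are orthonormal families on $A$ and $B$, each of size at most $p^2$. The triangle and Cauchy--Schwarz inequalities give $\norm{\mathscr Ef}^2\le p^4\max_{u,v}\Vert\mathscr E(\psi_u\otimes\tilde\psi_v)\Vert^2$.

Project $\psi_u$ and $\tilde\psi_v$ onto at most $L_j$ rows, and apply Lemma \ref{lem:join} with $k=L_{j+1}-2\sqrt N$. Since $\sqrt k-\sqrt{L_j}\ge(C_1-2)\sqrt D$, we obtain
$$\norm{\mathscr Ef}^2\le p^4(N+1)^{4\sqrt N}e^{-(C_1-2)^2D/4}\le N^{-2}$$
for large $C_1$. There are fewer than $N$ sibling pairs. Thus $\Prob_f(\ell>L_m)\le1/N$, and $\E_f\ell\le L_m+1$.

A column of length $l$ has content sum at least $-l(l-1)/2$. Therefore $-\sum_\square\ct(\square)\le N(\ell(\lambda)-1)/2$. With $\delta:=D/N$, Eqs.~\eqref{eq:tau} and \eqref{eq:content} give
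$$\tau\le\frac{\E_f\ell-1}{N-1}\le C\delta\log^2(e/\delta).$$
The right-hand side is at most $C\sqrt\delta$, so $\log(e/\delta)\le C\log(e/\tau)$. Substituting this into the last display proves Eq.~\eqref{eq:D}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

The exponential cost found in \cite{WHL} is not caused by the demand for exactness. Any fixed fraction of the fermionic value of the exchange penalty already requires exponential rank. At subexponential rank, the mean squared violation of antisymmetry is asymptotically no smaller than for one product of orthonormal orbitals. Changing the network architecture or the penalty weight cannot improve this, and Theorem \ref{the:main} gives a corresponding limit for every other admissible measure of antisymmetry. Tensor trains are more economical at intermediate accuracy. For $\tau=N^{-1/3}$, the logarithm of the required rank is $N^{2/3+o(1)}$ for tensor trains and $N^{5/6+o(1)}$ for TPFs.

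Several points are not settled here. The logarithmic gaps in Theorems \ref{the:tradeoff} and \ref{the:tt} remain. At $\tau=1$, closing the first one amounts to finding the order of the logarithm of the rank of the determinant tensor. We have not determined either trade-off below its stated range of $\tau$, and our constants are too large to be informative for a few electrons. Finally, the results bound the error in symmetry and do not by themselves bound the error in energy. They also do not restrict the number of determinants in explicitly antisymmetrized TNNs such as those of \cite{Wu}.

\end{document}
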